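# The Convergence Rate of Multigrid Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Key Words:** Multigrid, temporal difference learning, finite-sample bounds, Dirichlet forms.

## Abstract

Ziv and Shimkin showed that their simultaneous Multigrid TD(λ) algorithm converges, without giving a rate. We show that on reversible chains the rate is given, up to logarithmic factors, by the smallest eigenvalue of an explicit symmetric matrix. This holds for all basis functions and hierarchies, and for gains that need not be small relative to the mixing time. The upper bound extends to non-reversible chains and decreasing gains. For lattice walks with finite element features, we deduce that Multigrid can be polynomially faster than TD(λ) and nearly optimal among all estimators. We also show that a coarse level can cause a polynomial slowdown which the mean dynamics do not reveal.

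## 1. Introduction

TD(λ) estimates the value function of a policy from one trajectory, at a cost per sample that is linear in the number $K$ of basis functions (Sutton, 1988; Tsitsiklis & Van Roy, 1997). To accelerate it, Ziv and Shimkin (2005) proposed SimMGTD(λ), which applies each temporal difference to a whole hierarchy of coarser bases. Their main theorem says that the limit of TD(λ) is preserved. It leaves open how fast this limit is approached, and when the hierarchy helps.

We answer these questions through a variational quantity $\mu(\eta)$, which depends on the chain, the features, the hierarchy and the gain $\eta$. Let $t_*$ be the number of transitions needed to halve the initial error. For every reversible chain we prove
$$\frac{1}{\eta\mu(\eta)}\lesssim t_*\lesssim\frac{\Lambda}{\eta\mu(\eta)},$$
where $\Lambda$ is a logarithmic factor. For every chain, reversible or not, we prove a finite-sample error bound. To our knowledge these results are new even for a single level, that is, for TD(λ) itself.

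Finite-sample analyses of linear TD include Bhandari, Russo and Singal (2018), Srikant and Ying (2019), Durmus et al. (2021), Mou et al. (2021), and Lee and Orabona (2026). They handle dependence through the mixing time. For example, Mou et al. need a trajectory of length at least of order $Kt_{\rm mix}$. In our lattice example, Multigrid needs polynomially fewer transitions than this. Peng (2026) obtains hitting-time bounds for tabular TD, using nonnegativity of the update matrices, which coarse corrections destroy. Hu and Syed (2019) give exact moment recursions for TD, whose rate is the spectral radius of a non-symmetric matrix, and expand this rate for small gains.

Several of our tools have earlier sources. The role of Dirichlet forms in TD was identified by Ollivier (2018) and Liu and Olshevsky (2021). The normalized gain used below, and the idea of a pathwise potential argument for it, are due to Schapire and Warmuth (1996). Combining dissipation with an excitation estimate is standard in adaptive filtering (Guo, 1994). Our excitation estimate is a matrix analogue of the entropy method of Guo, Papanicolaou and Varadhan (1988). For one feature and $\lambda=0$, the rate formula is essentially the classical Feynman–Kac principle.

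Sections 2 and 3 collect background on matrix entropy and on the algorithm. Section 4 proves the main results, Section 5 works out two examples, and Section 6 concludes.

## 2. Matrix Entropy Basics

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|x\|_2=(\mathbb E|x|^2)^{1/2}$.

Fix $\varepsilon\in(0,1)$. Define $F$ on $[0,\infty)$ by $F(0)=F'(0)=0$, with $F''(a)=1/a$ on $[\varepsilon^2,\varepsilon^{-2}]$ and $F''=0$ elsewhere. Then $0\le F'\le L_\varepsilon:=4\log(1/\varepsilon)$. Let $\operatorname{cl}(\sigma)$ be the point of $[\varepsilon,1/\varepsilon]$ nearest to $\sigma$. Scalar functions act on symmetric matrices through their eigenvalues. For a square-integrable random vector $x\in\mathbb R^K$ and a finite σ-field $\mathcal G$, put
$$S(x|\mathcal G)=\mathbb E[xx^\top|\mathcal G]^{1/2},\qquad \Psi(x|\mathcal G)=\mathbb E\operatorname{tr}F\big(S(x|\mathcal G)^2\big).$$

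**Lemma 1.**

*(a) (Araki & Yamagami, 1981.) For matrices of equal size, $\|(XX^\top)^{1/2}-(YY^\top)^{1/2}\|_F^2\le2\|X-Y\|_F^2$. Hence $\|S(x|\mathcal G)-S(y|\mathcal G)\|_F^2\le2\mathbb E[|x-y|^2\mid\mathcal G]$.*

*(b) $\Psi(x+y|\mathcal G)\le\Psi(x|\mathcal G)+2\mathbb E[y^\top F'(S(x|\mathcal G)^2)x]+(L_\varepsilon+2)\mathbb E|y|^2$.*

*(c) If $U$ is $\mathcal G$-measurable and $\|U\|\le1$, then $\Psi(Ux|\mathcal G)\le\Psi(x|\mathcal G)$.*

*(d) If $\mathcal G'\subset\mathcal G$, then $\Psi(x|\mathcal G)-\Psi(x|\mathcal G')\ge\mathbb E\|\operatorname{cl}S(x|\mathcal G)-\operatorname{cl}S(x|\mathcal G')\|_F^2$.*

*Proof.* We use Klein's principle: if $\sum_if_i(a)g_i(b)\ge0$ for all eigenvalues $a,b$ of symmetric matrices $A,B$, then $\sum_i\operatorname{tr}f_i(A)g_i(B)\ge0$. This follows by expanding in the two eigenbases.

On each atom of $\mathcal G$, factor the joint second moment of $(x,y)$. This gives matrices $X,Y$ such that $XX^\top,XY^\top,YY^\top$ are the conditional means of $xx^\top,xy^\top,yy^\top$. Write $\tilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$.

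For (a), apply the principle to $\tilde X,\tilde Y$ and $(|a|-|b|)^2\le(a-b)^2$, and keep the upper left block.

For (b), the derivative of $\sigma\mapsto F(\sigma^2)$ is $(2L_\varepsilon+4)$-Lipschitz. Apply the principle to its Taylor inequality at $\tilde X$ and $\tilde X+\tilde Y$, and divide by 2.

Part (c) holds because multiplication by $U$ increases no singular value.

For (d), let $\bar a,\bar b$ be $a,b$ clipped to $[\varepsilon^2,\varepsilon^{-2}]$. Then
$$F(a)-F(b)-F'(b)(a-b)\ge\bar a\log(\bar a/\bar b)-\bar a+\bar b\ge(\sqrt{\bar a}-\sqrt{\bar b})^2.$$
Apply the principle to $S(x|\mathcal G)^2$ and $S(x|\mathcal G')^2$. The linear term has mean zero. □

## 3. MDPs and the SimMGTD(λ) Algorithm

A fixed policy induces an irreducible aperiodic chain $(s_t)$ on $N\ge2$ states, with transition matrix $\mathbf P$ and stationary law $q$. Put $\mathbf D=\operatorname{diag}(q)$ and $q_{\min}=\min_sq(s)$. Let $\mathcal F_t$ be the history up to and including $s_t$. Given $\mathcal F_t$, the joint law of the reward $g_t$ and of $s_{t+1}$ depends only on $s_t$. Rewards have finite variance and mean vector $\mathbf g$. The initial law is arbitrary.

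The feature vectors $\phi(s)\in\mathbb R^K$ are the rows of a matrix $\mathbf\Phi$ of rank $K$. Let $\gamma\in(0,1)$, $\lambda\in[0,1]$ and $\rho=\gamma\lambda$. The TD(λ) solution $\theta^*$ is defined by
$$\mathbf\Phi^\top\mathbf D(\mathbf I-\rho\mathbf P)^{-1}\big(\mathbf g-(\mathbf I-\gamma\mathbf P)\mathbf\Phi\theta^*\big)=0.\tag{1}$$

Let $\mathbf I_\ell^0$ interpolate from level $\ell$ to the finest level, with $\mathbf I^0_0=\mathbf I$. Level $\ell$ uses the gain $\beta_\ell\alpha_t$, where $\beta_0>0$ and $\beta_\ell\ge0$. Put
$$\mathbf C=\sum_\ell\beta_\ell\mathbf I_\ell^0(\mathbf I_\ell^0)^\top,\qquad\psi(s)=\mathbf C^{1/2}\phi(s),\qquad\psi_t=\psi(s_t),\qquad\kappa=\max_s|\psi(s)|^2.$$
By Lemma 1 of Ziv and Shimkin (2005), SimMGTD(λ) is the recursion
$$\theta_{t+1}=\theta_t+\alpha_t\mathbf C^{1/2}z_t\,d_t(\theta_t),\qquad z_t=\rho z_{t-1}+\psi_t,\qquad z_{-1}=0,$$
where $d_t(\theta)=g_t+(\gamma\phi(s_{t+1})-\phi(s_t))^\top\theta$.

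**Theorem 1** *(Ziv & Shimkin, 2005, Theorem 2). For deterministic non-increasing gains with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, $\theta_t\to\theta^*$ with probability 1.*

The scaled error $w_t=\mathbf C^{-1/2}(\theta_t-\theta^*)$ satisfies
$$w_{t+1}=M_tw_t+\alpha_t\zeta_t,\qquad M_t=\mathbf I+\alpha_tz_t(\gamma\psi_{t+1}-\psi_t)^\top,\qquad\zeta_t=z_td_t(\theta^*).\tag{2}$$

Fix $\bar\rho\in(0,1)$ with $\rho\le\bar\rho$. The constants $c,c_i$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\bar\rho$. For $\lambda<1$ they can therefore be taken to depend only on $\lambda$.

Let $(\eta_t)$ be deterministic, positive and non-increasing, and let $c_0$ be a sufficiently small constant. We call the following two gain rules *admissible*:

- *Plain:* $\alpha_t=\eta_t$, with $\eta_0\kappa\le c_0\sqrt{1-\gamma}$.
- *Normalized:* $\alpha_t=\eta_t/(1-\gamma\eta_t\psi_{t+1}^\top z_t)$, with $\eta_0\kappa\le c_0$.

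The plain rule is that of Theorem 1. The normalized rule costs one more inner product per level. Neither restriction involves the transition matrix.

## 4. The Rate of Multigrid Temporal Difference Learning

### 4.1 A variational quantity

For a vector- or matrix-valued function $f$ on the states, let
$$\|f\|_q^2=\sum_sq(s)\|f(s)\|_F^2,\qquad\mathcal E(f)=\tfrac12\sum_{s,s'}q(s)\mathbf P_{ss'}\|f(s')-f(s)\|_F^2.$$
The associated symmetric bilinear forms are $\langle\cdot,\cdot\rangle$ and $\mathcal E(\cdot,\cdot)$. Define
$$B(\psi,\psi')=\tfrac12(\gamma\psi'-\psi)(\gamma\psi'-\psi)^\top+\tfrac12(1-\gamma^2)\psi'\psi'^\top,$$
$$Q(s)=\sum_{s'}\mathbf P_{ss'}B(\psi(s),\psi(s')),\qquad\mathcal Q(f)=\sum_sq(s)f(s)^\top Q(s)f(s).$$
Both $B(\psi(s),\psi(s'))$ and $Q(s)$ have norm at most $2\kappa$. The central quantity is
$$\mu(\eta)=\min\big\{\mathcal Q(f)+\eta^{-1}\mathcal E(f)\ :\ f(s)\in\mathbb R^K,\ \|f\|_q=1\big\}.\tag{3}$$
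It is the smallest eigenvalue of a symmetric matrix of order $NK$.

Let $\mu(0)$ be the minimum over constant $f$. For $f\equiv w$ and $u=\mathbf\Phi\mathbf C^{1/2}w$, stationarity gives
$$\mathcal Q(f)=(1-\gamma)\|u\|_q^2+\gamma\mathcal E(u)=u^\top\mathbf D(\mathbf I-\gamma\mathbf P)u.\tag{4}$$
For reversible chains, $\mu(0)$ is thus the rate of the ODE behind Theorem 1, up to constants. A non-constant $f$ in (3) describes an error that moves with the state and so escapes observation.

The function $\mu(\eta)$ is non-increasing, $\eta\mu(\eta)$ is non-decreasing, and $0<\mu(\eta)\le\mu(0)\le2\kappa$. With $k=1$ for $\lambda=0$ and $k=2$ otherwise, set
$$\Lambda=\log^k\frac{e}{q_{\min}\,\eta_0\mu(\eta_0)},\qquad\bar\mu=\mu(\Lambda\eta_0)\ge\mu(\eta_0)/\Lambda.$$

### 4.2 The upper bound

We first show that each update is a contraction between suitable norms. With $\omega=1-\gamma\rho$, let
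$$G(\eta,\psi,z)=\mathbf I+\frac\eta\omega\Big[(2-\rho)(\psi-\omega z)(\psi-\omega z)^\top-\psi\psi^\top\Big].$$
For all arguments used below, $\|G-\mathbf I\|=O(\eta\kappa)\le1/4$.

**Lemma 2.** *Let $|\psi|,|\psi'|\le\sqrt\kappa$ and $|z|\le\sqrt\kappa/(1-\rho)$. Let $\alpha$ be an admissible gain formed from $\eta,\psi',z$. Put $z'=\rho z+\psi'$ and $w'=w+\alpha z(\gamma\psi'-\psi)^\top w$. Then*
$$w'^\top G(\eta,\psi',z')w'\le w^\top G(\eta,\psi,z)w-c_1\eta\,w^\top B(\psi,\psi')w.$$

*Proof.* Let $\delta=(\alpha/\eta)(\gamma\psi'-\psi)^\top w$, so that $w'=w+\eta\delta z$. Put $u=\psi^\top w$, $u'=\psi'^\top w'$ and $e=\gamma u'-u-\delta$. For the normalized rule $e=0$, and for the plain rule $e=\gamma\eta\delta\,\psi'^\top z$. In both cases
$$|e|\lesssim c_0\sqrt{1-\gamma}\,|\delta|,\qquad\delta^2+(1-\gamma^2)u'^2\asymp w^\top B(\psi,\psi')w.\tag{5}$$

Let $b=(\psi-\omega z)^\top w$, $b'=(\psi'-\omega z')^\top w'$ and $\vartheta=\omega\eta|z|^2=O(c_0)$. Substitution gives $b'=\rho(b+\delta+e-\vartheta\delta)$. The change in the quadratic form, multiplied by $\omega/\eta$, is
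$$2(u-b)\delta+\vartheta\delta^2-u'^2+u^2+(2-\rho)(b'^2-b^2).$$
Since $u+\delta=\gamma u'-e$, this equals
$$(\gamma u'-e)^2-u'^2-(b+\delta)^2-(1-\rho)b^2+(2-\rho)b'^2+\vartheta\delta^2.$$
By (5) and $(2-\rho)\rho^2\le\rho$, it is at most
$$-\tfrac12(1-\gamma^2)u'^2-(1-\rho)\big[(b+\delta)^2+b^2\big]+O(c_0)(b^2+\delta^2).$$
For small $c_0$, the claim follows from (5). □

The error depends on the current state, so the dissipation in Lemma 2 cannot simply be replaced by its stationary average. The next lemma limits this dependence.

**Lemma 3.** *Let the chain be stationary, let $n\ge2m\ge2$, and let $y_0,\dots,y_n$ be adapted. Put $\mathcal G_t=\sigma(s_{t-m},\dots,s_t)$ and $\mathcal G_t^+=\sigma(s_{t-m},\dots,s_{t+1})$. Suppose that for $t\ge m$ the vectors $x_t=J_ty_t$ satisfy*
$$x_{t+1}=U_t(x_t+p_t)+r_t,$$
*where $J_t$ is $\mathcal G_t$-measurable with $\|J_t^{\pm1}\|\le2$, $U_t$ is $\mathcal G_t^+$-measurable with $\|U_t\|\le1$, and $\mathbb E[p_t|\mathcal F_t]=0$. Suppose also that*
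$$\max_t\mathbb E|y_t|^2,\quad\sum_t\mathbb E|y_{t+1}-y_t|^2,\quad\sum_t\mathbb E|p_t|^2,\quad\Big(\sum_t\|r_t\|_2\Big)^2$$
*are all at most $v$. Then $Z(s)=\big(\sum_{t=0}^{n-m}\mathbb E[y_ty_t^\top|s_t=s]\big)^{1/2}$ satisfies*
$$\mathcal E(Z)\lesssim\big(m^2+\log(n/q_{\min})\big)v.$$

*Proof.* Scale so that $v=1$, and take $\varepsilon=q_{\min}/(2n)$ in Section 2. By the Markov property, $S(x_t|\mathcal G_t^+)=S(x_t|\mathcal G_t)$, which is $\mathcal F_t$-measurable. Apply Lemma 1(b) to $r_t$, then (c) to $U_t$, then (b) to $p_t$. The linear term in $p_t$ vanishes, so
$$\Psi(x_{t+1}|\mathcal G_t^+)\le\Psi(x_t|\mathcal G_t)+O(L_\varepsilon)\big(\mathbb E|p_t|^2+\|r_t\|_2\big).$$
We have $\Psi\ge0$, $\Psi(x_m|\mathcal G_m)\le4L_\varepsilon$ and $\mathcal G_{t+1}\subset\mathcal G_t^+$. Summing and using Lemma 1(d) gives
$$\sum_{t=m}^{n-1}\mathbb E\|\operatorname{cl}S(x_{t+1}|\mathcal G_t^+)-\operatorname{cl}S(x_{t+1}|\mathcal G_{t+1})\|_F^2\lesssim L_\varepsilon.\tag{6}$$

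Let $Z_j(s)=\mathbb E[y_jy_j^\top|s_j=s]^{1/2}$, so that $\|Z_j(s)\|_F^2\le1/q_{\min}$. Let $(j,\mathcal G)$ be either $(t-m,\mathcal G_t^+)$ or $(t-m+1,\mathcal G_{t+1})$, and put $\Delta_t=\mathbb E[|y_{t+1}-y_j|^2\mid\mathcal G]^{1/2}$. In both cases $\sum_t\mathbb E\Delta_t^2\le(m+1)^2$. The Markov property gives $S(y_j|\mathcal G)=Z_j(s_j)$, and hence
$$\|S(y_{t+1}|\mathcal G)-Z_j(s_j)\|_F\le\sqrt2\,\Delta_t.\tag{7}$$

Next, $\|S(x_{t+1}|\mathcal G)\|_F\le2q_{\min}^{-1/2}+2\Delta_t\le1/\varepsilon+2\Delta_t$. Clipping therefore changes this matrix by at most $\varepsilon\sqrt K+2\Delta_t$ in Frobenius norm. Since $K\le1/q_{\min}$, we have $nK\varepsilon^2\le1$. So (6) holds without clipping, with the bound $O(L_\varepsilon+m^2)$.

The matrix $J_{t+1}$ is measurable for both σ-fields. Applying Lemma 1(a) to the two matrices $J_{t+1}^{-1}S(x_{t+1}|\mathcal G)$ lets us replace $x_{t+1}$ by $y_{t+1}$ in the unclipped bound. With (7), this yields
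$$\sum_{j=0}^{n-m-1}\mathbb E\|Z_j(s_j)-Z_{j+1}(s_{j+1})\|_F^2\lesssim L_\varepsilon+m^2.$$

Finally, apply Lemma 1(a) to the block rows
$$[Z_0(s),\dots,Z_{n-m}(s)]\quad\text{and}\quad[Z_1(s'),\dots,Z_{n-m}(s'),Z_0(s')],$$
and average over a stationary transition $(s,s')$. The last block contributes $O(1)$, and the others were just bounded. □

**Proposition 1.** *Let the gains be admissible. For $t\ge a$ let $y_{t+1}=M_t(y_t+\xi_t)$, where $y_a$ is $\mathcal F_a$-measurable, $\xi_t$ is $\mathcal F_{t+1}$-measurable, both are square-integrable, and $\mathbb E[\xi_t|\mathcal F_t]=0$. For a small constant $c$, put $\pi_t=\prod_{i=t}^{T-1}(1-c\bar\mu\eta_i)$. Then*
$$\mathbb E|y_T|^2\lesssim\pi_a^2\,\mathbb E|y_a|^2+\sum_{t=a}^{T-1}\pi_{t+1}^2\,\mathbb E|\xi_t|^2.$$

*Proof.* We may assume that $s_0\sim q$. Indeed, if the initial law is $q_0$, multiply $y_t$ and $\xi_t$ by $\sqrt{q_0(s_0)/q(s_0)}$ and pass to the stationary law. This preserves the recursion and all second moments.

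Let $G_t=G(\eta_t,\psi_t,z_t)$ and $o_t=\mathbb E[y_t^\top Q(s_t)y_t]$. Changing $\eta_t$ to $\eta_{t+1}$ multiplies the form $G$ by at most $1+O(\kappa(\eta_t-\eta_{t+1}))$. The product of all these factors is at most 2. Let $V_t$ be $\mathbb E[y_t^\top G_ty_t]$ divided by the product of the first $t$ factors, so that $V_t\asymp\mathbb E|y_t|^2$. Lemma 2 and the inequality $(y+\xi)^\top B(y+\xi)\ge\frac12y^\top By-2\kappa|\xi|^2$ give
$$V_{t+1}\le V_t-c_2\eta_to_t+3\mathbb E|\xi_t|^2.\tag{8}$$

Let $n=\lceil c_3/(\eta_0\bar\mu)\rceil$, with $c_3$ large. Let $m=1$ if $\lambda=0$, and $m=\lceil\log n/\log(1/\bar\rho)\rceil$ otherwise. Since $c_3\le n\le2c_3\Lambda/(\eta_0\mu(\eta_0))$, we have
$$n\ge2m,\qquad\rho^m\le1/n,\qquad m^2+\log(n/q_{\min})\lesssim\Lambda\log^2c_3,$$
with an implicit constant independent of $c_3$.

Consider a window $[b,b+n]$. Put $W=3\sum_{t=b}^{b+n-1}\mathbb E|\xi_t|^2$ and $v=V_b+W$. By (8), on this window $V_t\le v$ and $\sum\eta_to_t\lesssim v$. Also $\mathbb E|y_{t+1}-y_t|^2\lesssim\eta_t^2\kappa o_t+\mathbb E|\xi_t|^2$, which sums to $O(v)$.

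For $t\ge b+m$ let $\hat z_t=\sum_{i=0}^m\rho^i\psi_{t-i}$. Let $\hat M_t$ be $M_t$ with $\hat z_t$ in place of $z_t$, also inside $\alpha_t$. Set
$$J_t=G(\eta_t,\psi_t,\hat z_t)^{1/2},\qquad U_t=G(\eta_t,\psi_{t+1},\rho\hat z_t+\psi_{t+1})^{1/2}\hat M_tJ_t^{-1},\qquad p_t=J_t\xi_t.$$
Lemma 2 gives $\|U_t\|\le1$. The matrix square root is Lipschitz near $\mathbf I$, so the remainder $r_t=(J_{t+1}M_t-U_tJ_t)(y_t+\xi_t)$ satisfies
$$\|r_t\|_2\lesssim\big(\rho^m+\kappa(\eta_t-\eta_{t+1})\big)\sqrt v.$$
These bounds sum to $O(\sqrt v)$, and Lemma 3 applies on the window. Using (3) for each column of $Z$, with $\eta=\Lambda\eta_0$, we obtain
$$\bar\mu\sum_{t=b}^{b+n-m}\mathbb E|y_t|^2\le\sum_{t=b}^{b+n-m}o_t+\frac{\mathcal E(Z)}{\Lambda\eta_0}\le\sum_{t=b}^{b+n-1}o_t+O\Big(\frac{\log^2c_3}{c_3}\Big)n\bar\mu v.\tag{9}$$

If $V_t\le v/2$ somewhere in the window, then $V_{b+n}\le v/2+W$. Otherwise the left side of (9) is $\gtrsim n\bar\mu v$. Fixing $c_3$ large enough then gives $\sum o_t\gtrsim n\bar\mu v$, which we insert in (8). In both cases, for a small constant $c_4$,
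$$V_{b+n}\le(1-c_4n\bar\mu\eta_{b+n})V_b+2W.$$

Iterate over consecutive windows, and use (8) on the last, incomplete one. We have $n\eta_{b+n}\ge\sum_{i=b+n}^{b+2n-1}\eta_i$ and $n\bar\mu\eta_0=O(1)$. A term entering at time $t$ is therefore multiplied by $O(\exp(-c_4\bar\mu\sum_{i=t}^{T-1}\eta_i))$. This is $O(\pi_t^2)$ for $c=c_4/4$. □

We handle the noise in (2) by the Poisson equation method (Benveniste, Métivier & Priouret, 1990). Define
$$h_t=\sum_{i\ge0}\mathbb E[\zeta_{t+i}|\mathcal F_t],\qquad\Gamma=\sup_t\operatorname{ess\,sup}|h_t|,\qquad\nu=\sup_t\|\zeta_t+h_{t+1}-h_t\|_2.$$
By (1), the limiting mean of $\zeta_t$ is zero. The chain and the trace forget geometrically, so the series converges uniformly and $\Gamma,\nu<\infty$. If the features span the value function, then $\Gamma=0$. Put $\Gamma'=\Gamma$ for normalized gains and $\Gamma'=\Gamma+\nu$ for plain gains. Finally, define a running average of the gains by
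$$\bar\eta_0=\eta_0,\qquad\bar\eta_{t+1}=(1-c\bar\mu\eta_t)\bar\eta_t+c\bar\mu\eta_t^2.$$

**Theorem 2.** *For every chain, feature set and hierarchy as in Section 3, and all admissible gains,*
$$\mathbb E|w_T|^2\lesssim\exp\Big(-c\bar\mu\sum_{t<T}\eta_t\Big)|w_0|^2+\frac{\bar\eta_T\nu^2}{\bar\mu}+\Big(\frac{\bar\eta_T\kappa\Gamma'}{\bar\mu}\Big)^2.\tag{10}$$
*If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $\theta_t\to\theta^*$ in mean square and with probability 1.*

*Proof.* The vector $z_t$ is an eigenvector of $M_t$ (or is zero). Hence (2) reads $w_{t+1}=M_t(w_t+a_t\zeta_t)$, where
$$1/a_t=1/\alpha_t+(\gamma\psi_{t+1}-\psi_t)^\top z_t.$$
In particular $a_t=\eta_t+O(\eta_t^2\kappa)$. For normalized gains, $1/a_t=1/\eta_t-\psi_t^\top z_t$ is $\mathcal F_t$-measurable.

Put $y_t=w_t+\eta_th_t$ and $b_t=\mathbb E[(a_t-\eta_t)\zeta_t|\mathcal F_t]$. Then $y_{t+1}=M_t(y_t+\xi_t)+r_t$, where
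$$\xi_t=\eta_t(\zeta_t+h_{t+1}-h_t)+(a_t-\eta_t)\zeta_t-b_t,\qquad r_t=M_tb_t+(\eta_{t+1}\mathbf I-\eta_tM_t)h_{t+1}.$$
Here $\mathbb E[\xi_t|\mathcal F_t]=0$. Since $|\mathbb E[\zeta_t|\mathcal F_t]|\le2\Gamma$ and $\|\zeta_t\|_2\le\nu+2\Gamma$,
$$\|\xi_t\|_2\lesssim\eta_t\nu+\eta_t^2\kappa\Gamma,\qquad\|r_t\|_2\lesssim\eta_t^2\kappa\Gamma'+(\eta_t-\eta_{t+1})\Gamma.$$

Treat each $r_t$ as an initial condition at time $t+1$. Linearity and Proposition 1 give
$$\|w_T\|_2\lesssim\eta_T\Gamma+\pi_0(|w_0|+\eta_0\Gamma)+\Big(\sum_{t<T}\pi_{t+1}^2\|\xi_t\|_2^2\Big)^{1/2}+\sum_{t<T}\pi_{t+1}\|r_t\|_2.$$
The definition of $\bar\eta_T$ and summation by parts give
$$\bar\eta_T=\eta_0\pi_0+c\bar\mu\sum_{t<T}\eta_t^2\pi_{t+1}=\eta_T+\sum_{t<T}(\eta_t-\eta_{t+1})\pi_{t+1}.$$
Together with $\bar\mu\le2\kappa$, these imply (10).

Under the summability conditions, the right side of (10) tends to zero. The conditional second moments of $\zeta_t$ are bounded, so by Lemma 2 the variable $Y_t=y_t^\top G_ty_t$ satisfies $\mathbb E[Y_{t+1}|\mathcal F_t]\le(1+\epsilon_t)Y_t+\epsilon_t$. Here $\epsilon_t$ is a problem-dependent multiple of the summable sequence $\eta_t^2+\eta_t-\eta_{t+1}$. By the almost-supermartingale theorem (Robbins & Siegmund, 1971), $Y_t$ converges with probability 1. Its limit is zero by (10). □

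If $1/\eta_{t+1}-1/\eta_t\le c\bar\mu/2$, induction gives $\bar\eta_t\le2\eta_t$. With equality, the second term of (10) is $O(\nu^2/(\bar\mu^2T))$.

### 4.3 The matching lower bound

Now let $\eta_t\equiv\eta$. The difference between two runs on the same data obeys $w_{t+1}=M_tw_t$. Let $t_*$ be the least $T$ such that this recursion satisfies $\mathbb E|w_t|^2\le|w_0|^2/4$ for all $t\ge T$, all initial states and all $w_0$.

**Theorem 3.** *For every reversible chain, feature set and hierarchy as in Section 3, and either admissible rule with constant $\eta$,*
$$\frac1{\eta\mu(\eta)}\lesssim t_*\lesssim\frac1{\eta\mu(\Lambda\eta)}\le\frac\Lambda{\eta\mu(\eta)}.$$
*The upper bounds do not require reversibility.*

*Proof.* The upper bounds follow from Proposition 1. For the lower bound, let $f_*$ attain (3), and start from $s_0\sim q$ and $w_0=f_*(s_0)$. Put $D_t=\eta\mathbb E[w_t^\top Q(s_t)w_t]$. Lemma 2 gives $\mathbb E|w_t|^2\lesssim1$ and $\sum_tD_t\lesssim1$.

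Write $w_{t+1}=w_t+\eta\delta_tz_t$ as in Lemma 2, and let $u_t=\psi_t^\top w_t$. By (5),
$$\eta\mathbb E\delta_t^2\lesssim D_t,\qquad\eta\mathbb E(u_{t+1}-u_t-\delta_t)^2\lesssim(1-\gamma)D_t.\tag{11}$$

For a vector field $f$, put $\mathcal H(f)=\mathcal E(f)+\eta\mathcal Q(f)$ and $\hat f(s)=\psi(s)^\top f(s)$. We have
$$\hat f(s')-\hat f(s)=(\psi(s')-\psi(s))^\top f(s)+\psi(s')^\top(f(s')-f(s)).$$
This identity and the definition of $B$ give
$$\mathcal E(\hat f)\le2\kappa\mathcal E(f)+O(\mathcal Q(f)),\qquad(1-\gamma)\|\hat f\|_q^2\lesssim\mathcal Q(f).\tag{12}$$

For $0\le i\le t$,
$$\psi_{t-i}^\top f(s_{t+1})-\hat f(s_{t+1})=\psi_{t-i}^\top\big(f(s_{t+1})-f(s_{t-i})\big)+\hat f(s_{t-i})-\hat f(s_{t+1}).$$
By (12), this has $L^2$ norm $O((i+1)\sqrt{\mathcal H(f)/\eta})$. Summing with weights $\rho^i$ gives
$$\Big\|z_t^\top f(s_{t+1})-\frac{\hat f(s_{t+1})}{1-\rho}\Big\|_2\lesssim\sqrt{\mathcal H(f)/\eta}+\rho^{t+1}\sqrt\kappa\,\|f\|_q.$$
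Let $\eta'=\eta/(1-\rho)$. The last bound, (11), (12) and Cauchy–Schwarz yield
$$\mathbb E\big[f(s_{t+1})^\top(w_{t+1}-w_t)\big]-\eta'\,\mathbb E\big[\hat f(s_{t+1})(u_{t+1}-u_t)\big]=O\Big(\sqrt{D_t}\,\big(\sqrt{\mathcal H(f)}+\rho^{t+1}\sqrt{\eta\kappa}\,\|f\|_q\big)\Big).$$

Let $x_t(s)=\mathbb E[w_t|s_t=s]$. By the Markov property, the first expectation is $\langle f,x_{t+1}\rangle-\langle\mathbf Pf,x_t\rangle$. By reversibility, this equals $\langle f,x_{t+1}-x_t\rangle+\mathcal E(f,x_t)$. The second expectation has the same form, with $\hat f$ and $\hat x_t$.

Sum over $t<T$, and put $x=\sum_{t<T}x_t$. Since $\eta'\langle\hat f,\hat x_T-\hat x_0\rangle=O(\eta\kappa\|f\|_q)$, we get, for every $f$,
$$\mathcal E(f,x)-\eta'\mathcal E(\hat f,\hat x)=\langle f,f_*-x_T\rangle+O\Big(\sqrt{T\mathcal H(f)}+\sqrt{\eta\kappa}\,\|f\|_q\Big).\tag{13}$$

First take $f=x$. Jensen's inequality gives $\|x\|_q\lesssim T$ and $\eta\mathcal Q(x)\le T\sum_tD_t\lesssim T$. By (12), the left side of (13) is at least $\frac12\mathcal E(x)-O(T)$. Hence $\mathcal H(x)\lesssim T+\sqrt{T\mathcal H(x)}$, and so $\mathcal H(x)\lesssim T$.

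Next take $f=f_*$, for which $\mathcal H(f_*)=\eta\mu(\eta)$. By (12), the left side of (13) is $O(\sqrt{\mathcal H(f_*)\mathcal H(x)})$. Therefore
$$|1-\langle f_*,x_T\rangle|\lesssim\sqrt{T\eta\mu(\eta)}+\sqrt{c_0}.$$
If $c_0$ and $T\eta\mu(\eta)$ are below a small constant, then $\mathbb E|w_T|^2\ge\|x_T\|_q^2\ge9/16$. Since $\mathbb E|w_0|^2=1$, some initial state violates the inequality defining $t_*$ at time $T$. Thus $t_*>T$. □

For $\lambda=0$ the factor $\Lambda$ cannot be improved. Take a birth–death chain with a fixed drift toward state 0, the single feature $\mathbf 1\{s=0\}$, $\mathbf C=1$, $\gamma=1/2$ and $\eta\asymp1$. The spectral gap is of order 1, so Lemma 4 below gives $\mu(\eta)\asymp1$, and $\Lambda\asymp N$. A run started at the far end makes no update for $N-1$ steps.

## 5. Two Illustrative Examples

The following criterion compares $\mu(\eta)$ with $\mu(0)$.

**Lemma 4.** *Suppose that for every field $f$ there is a constant vector $\bar f$ with*
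$$\mathcal Q(f-\bar f)+\mu(0)\|f-\bar f\|_q^2\le\Theta\,\mathcal E(f).$$
*Then $\mu(\eta)\ge\mu(0)/(4\max\{1,\eta\Theta\})$. For admissible $\eta$ it follows that $t_*\lesssim(\eta^{-1}+\Lambda\Theta)/\mu(0)$.*

*Proof.* We have $\mu(0)|\bar f|^2\le\mathcal Q(\bar f)\le2\mathcal Q(f)+2\mathcal Q(f-\bar f)$. Hence $\mu(0)\|f\|_q^2\le4\mathcal Q(f)+4\Theta\mathcal E(f)$. Now use (3) and Theorem 3. □

One may always take $\Theta=4\kappa\tau$, where $\tau$ is the inverse spectral gap of $\mathcal E$. This gives a bound of the usual mixing-time type. Local features allow a much smaller $\Theta$.

### 5.1 Acceleration on a lattice

Let the states be $\{0,\dots,2^J\}^d$. Consider a reversible aperiodic chain that stays put or moves to a nearest neighbor, with $q(s)\asymp1/N$ and $\mathbf P_{ss'}\asymp1$ for neighbors. In this subsection, constants may also depend on $d$ and on these comparisons.

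The features are the multilinear hat functions of mesh width $2^j$, where $0\le j\le J-2$. Thus $K\asymp N2^{-dj}$. The coarse levels use widths $2^{j+1},\dots,2^J$, followed by the constant function. Put $H=1/(1-\gamma)$ and
$$R=N\sum_{i=j}^J2^{(2-d)i}\asymp\begin{cases}N^2,&d=1,\\N\log K,&d=2,\\N^{2/d}K^{1-2/d},&d\ge3.\end{cases}$$
Let $a_i=(1-\gamma+4^{-i})^{-1}$ for $j\le i\le J$, with $a_{j-1}=0$ and $a_{J+1}=H$. Choose
$$\beta_{i-j}=N2^{-di}(a_i-a_{i-1}),\qquad j\le i\le J+1.$$
Then $\mathbf C$ is the preconditioner of Bramble, Pasciak and Xu (1990), with telescoping weights as in Bramble, Pasciak and Vassilevski (2000). It does not use the transition probabilities, and the cost per sample is $O(K)$.

**Proposition 2.**

*(i) With the normalized rule and $\eta=c/(H+R)$, SimMGTD(λ) has $t_*\lesssim H+R\log^k(NH)$.*

*(ii) Single-level TD(λ), that is, $\mathbf C=\mathbf I$, has $t_*\gtrsim KH$ for every admissible constant $\eta$.*

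*(iii) Let $T\le cR$. There are an initial state and two reward functions, whose value functions are nonzero and spanned by the features, with the following property. Any estimator based on $T$ transitions has mean squared error at least $\|\theta^*\|^2/2$ for one of them. This holds in any Euclidean norm, even if $\mathbf P$ is known.*

*Proof.* (i) Identify a lattice function $u$ with its piecewise multilinear interpolant on $[0,2^J]^d$. In this part, $\|u\|$ is its Lebesgue $L^2$ norm. Then $\|u\|^2\asymp N\|u\|_q^2$ and $\|\nabla u\|^2\asymp N\mathcal E(u)$.

Let $\Pi_i$ be the orthogonal projection onto the multilinear space of width $2^i$. Let $\Pi_{J+1}$ project onto constants, let $\Pi_{J+2}=0$, and put $u_i=(\Pi_i-\Pi_{i+1})u$. We use the multilevel norm equivalence (Dahmen & Kunoth, 1992; Oswald, 1994), whose constants are independent of $J$:
$$\|\nabla u\|^2\asymp\sum_{i=0}^J4^{-i}\|u_i\|^2.\tag{14}$$

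Let $\mathbf E$ be the symmetric part of $\mathbf\Phi^\top\mathbf D(\mathbf I-\gamma\mathbf P)\mathbf\Phi$. For $u=\mathbf\Phi\theta$, (4), (14) and $\mathcal E(u)\le2\|u\|_q^2$ give
$$N\theta^\top\mathbf E\theta\asymp(1-\gamma)\|u\|^2+\|\nabla u\|^2\asymp\sum_{i=j}^{J+1}a_i^{-1}\|u_i\|^2.$$
For $r\in\mathbb R^K$, let $\tilde r$ be the element of the feature space that represents the functional $\mathbf\Phi\theta\mapsto r^\top\theta$. The hat functions of width $2^i$ have Gram matrix $\asymp2^{di}\mathbf I$, so $\|\Pi_i\tilde r\|^2\asymp2^{-di}|(\mathbf I^0_{i-j})^\top r|^2$. The same holds for $i=J+1$. By duality,
$$r^\top\mathbf E^{-1}r\asymp N\sum_ia_i\|\tilde r_i\|^2=N\sum_i(a_i-a_{i-1})\|\Pi_i\tilde r\|^2\asymp r^\top\mathbf Cr.$$
Hence $\mathbf C^{1/2}\mathbf E\mathbf C^{1/2}\asymp\mathbf I$ and $\mu(0)\asymp1$. The features of each level form a partition of unity, so $\kappa\le\sum_\ell\beta_\ell\lesssim H+R$, and $\eta$ is admissible.

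It remains to show that $\Theta\lesssim R$. Let $A$ be a cell of width $2^j$, and let $\bar u=\Pi_{J+1}u$. The bound $\|u_i\|_\infty\lesssim2^{-di/2}\|u_i\|$, Cauchy–Schwarz and (14) give
$$\sum_{s\in A}(u(s)-\bar u)^2\lesssim\|u-\Pi_ju\|^2+2^{dj}\Big(\sum_{i=j}^J\|u_i\|_\infty\Big)^2\lesssim2^{dj}R\,\mathcal E(u).\tag{15}$$
For $u=\mathbf\Phi\mathbf C^{1/2}w$, define
$$w^\top Q_Aw=2^{-dj}\int\big((1-\gamma)u^2+|\nabla u|^2\big),$$
where the integral is over $A$ and its adjacent cells. Such a $u$ is multilinear on each cell, so $Q(s)\lesssim Q_A$ for $s\in A$. Moreover $\sum_A(2^{dj}/N)Q_A\lesssim\mathbf I$.

Applying (15) to the coordinates of $Q_A^{1/2}f$ and summing over $A$ gives $\mathcal Q(f-\bar f)\lesssim R\mathcal E(f)$. Applying it to the coordinates of $f$ gives $\|f-\bar f\|_q^2\lesssim R\mathcal E(f)$. Thus $\Theta\lesssim R$. Lemma 4 now gives $\mu(\eta)\asymp1$, hence $\Lambda\lesssim\log^k(NH)$, and the claim.

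(ii) Here $\kappa=1$, so $\eta\le c_0$. The all-ones vector in (4) gives $\mu(0)\le1/(KH)$. Apply Theorem 3.

(iii) Let $\phi_1$ be the hat function at the origin, and take the rewards $\pm(\mathbf I-\gamma\mathbf P)\phi_1$. Both vanish outside $A=[0,2^j]^d$.

The function $u(s)=\sum_{2^j<r\le|s|_\infty}r^{1-d}$ vanishes on $A$. It satisfies $\mathcal E(u)\lesssim R/N^2$, since $O(r^{d-1})$ edges enter the $r$th shell. Also $u(s)\gtrsim R/N$ when $|s|_\infty\ge2^{J-1}$, so $\|u\|_q^2\gtrsim R^2/N^2$. By Rayleigh's principle, the chain killed on $A$ has spectral radius at least $1-O(1/R)$.

From some initial state, the chain therefore avoids $A$ for $T$ steps with probability at least $1/2$. On this event the two problems produce the same data. Their solutions are $\pm\theta^*$, and the average of the two squared errors is at least $\|\theta^*\|^2$. □

For example, let $d\ge3$ and $H\asymp N^{2/d}$, the time needed to diffuse across the lattice. Up to logarithms, Multigrid has $t_*\lesssim N^{2/d}K^{1-2/d}$, which matches the bound for all estimators in (iii). It saves a factor $K^{2/d}$ over single-level TD(λ), and over the threshold $Kt_{\rm mix}\gtrsim KN^{2/d}$. When $K$ is polynomially smaller than $N$, this trajectory is much shorter than the number of states.

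### 5.2 A harmful coarse level

Take two states with switching probability $p\le1/2$, tabular features, $\gamma=1/2$, and a small fixed $\eta$ with either gain rule. Let $\beta_0=p$, and let the coarse level aggregate both states, so that $\mathbf C=p\mathbf I+\beta_1\mathbf 1\mathbf 1^\top$. For every $\beta_1\ge0$ we have $\mu(0)\ge p/4$, so the ODE predicts a time $O(1/p)$.

For $\beta_1=0$, Lemma 4 with $\Theta=4\kappa\tau=2$ confirms that $t_*\lesssim p^{-1}\log^k(e/p)$.

For $\beta_1=1$, the two feature vectors are, in suitable orthonormal coordinates, $(a,\pm b)$ with $a^2=1+p/2$ and $b^2=p/2$. The field $f=(\mp b,a)$ is orthogonal to the current feature vector. It has $\|f\|_q^2=1+p$, $\mathcal E(f)=p^2$ and $\mathcal Q(f)=2pa^2b^2\le2p^2$. Thus $\mu(\eta)\lesssim p^2$, and Theorem 3 gives $t_*\gtrsim p^{-2}$.

## 6. Concluding Remarks

On reversible chains, the choice of a hierarchy and of its relative gains reduces, up to logarithms, to the symmetric eigenvalue problem (3). The two examples show that this choice can change the convergence time polynomially in either direction.

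Some gaps remain. The lower bound uses reversibility. The constants depend on an upper bound for $\gamma\lambda$, and for $\lambda>0$ we do not know whether the second logarithm in $\Lambda$ is needed. Our range for plain gains is smaller by a factor $\sqrt{1-\gamma}$ than that for normalized gains, which is why Proposition 2(i) uses the latter. The sequential algorithm of Ziv and Shimkin is not covered.
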